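# An all-or-nothing threshold for robustly-reliable learning on the Boolean cube

Claude

*Autonomous unpublished manuscript*

## Abstract

A robustly-reliable learner certifies that individual predictions are correct, provided that at most an $\eta$ fraction of its training data was poisoned. For linear separators under isotropic log-concave distributions, Balcan, Blum, Hanneke and Sharma (2022) certify all but an $\tilde O(\sqrt d\,\eta)$ fraction of test points. On Gaussian data the factor $\sqrt d$ is necessary for every target.

We determine how far this bound can be improved under the uniform distribution on $\{\pm1\}^d$. Let $\eta=d^{-c/\log_2\log_2 d}$. If $c>1$, there is a linear separator for which all but an $\eta^{1-o(1)}$ fraction of points can be certified. If $c>4$, the fraction is $O(\eta\log^4(1/\eta))$, with no dependence on the dimension. If $c<1$, then for every linear separator the certifiable region has mass at most $\exp(-d^{1-c-o(1)})$. The best possible abstention rate therefore jumps from nearly $\eta$ to nearly $1$ at $c=1$. All results are unconditional.

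## 1 Introduction

**Overview:** In an instance-targeted poisoning attack, the adversary corrupts training data to cause a mistake on a chosen test point. Balcan et al. (2022) proposed learners that answer such attacks with a guarantee of correctness for each prediction they make. They showed that the certifiable points are essentially those on which all hypotheses within distance $2\eta$ of the target agree.

How useful this is depends on the mass of that agreement region. For homogeneous separators under a Gaussian distribution, its complement is a band of angular half-width $2\pi\eta$, which has mass $\Theta(\min\{1,\sqrt d\,\eta\})$. So certificates disappear once $\eta\gg1/\sqrt d$. The cause is that tilting the separator toward a test point moves that point about $\sqrt d$ times as far as it moves a typical training point.

The same tilt is available when the features are uniform bits, so one might expect the same barrier. We ask two questions:

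- *Dependence on the dimension:* Must the abstention rate exceed $\eta$ by a factor that grows polynomially with $d$?
- *Largest tolerable budget:* How large can $\eta$ be before no linear separator at all admits useful certificates?

**Our Results:** Logarithms are base 2, and $\kappa=\log d/\log\log d$.

- For every fixed $c>1$ and every $\eta\le2^{-c\kappa}$, we construct a target for which the learner of Balcan et al. (2022) abstains on mass at most $\eta^{1-o(1)}$ (Theorem 3.3). In particular, a poisoning rate of $d^{-o(1)}$ can be tolerated.
- For $c>4$, a second construction gives abstention $O(\eta\log^4(1/\eta))$ (Theorem 3.4).
- For every fixed $c<1$ and every $\eta\ge2^{-c\kappa}$, almost no point can be certified, whatever the target and the learner (Theorem 4.2). This holds even against the weaker malicious adversary.

Both constructions are halfspaces on about $\log(1/\eta)$ variables. In *every* representation of them, all but very few inputs lie at least $\sqrt d$ times farther from the boundary than the nearest input does. The nearest inputs limit the tilt, and the others are then out of its reach.

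### Related Work

**Certificates under poisoning.** Gao et al. (2021) proved that $\eta\approx1/\sqrt d$ is the limit for targeted robustness of halfspaces on the sphere. Balcan et al. (2022) obtained certificates of correctness at this scale for all isotropic log-concave marginals. Their model has been extended to test-time attacks (Balcan et al., 2023) and to regularized classes (Blum and Saless, 2024). Chandrasekaran et al. (2025) learn halfspaces on the cube under contamination, with a guarantee on the overall error. We know of no earlier bounds on the best certifiable region on the cube.

**Halfspaces with large weights.** Håstad (1994) and Alon and Vũ (1997) constructed halfspaces on $n$ variables that need weights $n^{(1/2-o(1))n}$. Servedio (2007) used Håstad's function to limit approximation by low-weight halfspaces. We use the Alon–Vũ matrix as a component. Large weights alone do not give our bounds, because exponentially many inputs may still lie near the boundary. Our constructions control the number of such inputs. The step that compares neighboring inputs is a quantitative form of an argument about specifying sets (Anthony et al., 1995).

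**Approximation by halfspaces with a margin.** Our lower bound needs a large-margin approximation of an arbitrary halfspace (Lemma 4.1), which we prove in Appendix A. The closest published result is that of De et al. (2014), who approximate to error $\epsilon$ with integer weights of norm $\sqrt d\,(1/\epsilon)^{O(\log^2(1/\epsilon))}$. A margin bound of that strength would give Theorem 4.2 only for $\log(1/\eta)$ up to order $\log^{1/3}d$.

Our proof borrows dissociated sets from inverse Littlewood–Offord theory (Tao and Vu, 2009). It also uses the passage to a vertex of a linear program (Muroga et al., 1961; Diakonikolas and Servedio, 2009) and the reverse Minkowski theorem (Regev and Stephens-Davidowitz, 2017).

## 2 Formal Setup

**Setup.** The marginal distribution is uniform on $\{\pm1\}^d$. The class $\mathcal H$ consists of all functions $\operatorname{sign}(w\cdot\bar x)$, where $\bar x=(1,x)$ and $\operatorname{sign}(0)=+1$. Each has a representation that does not vanish on the cube. The map $x\mapsto\pm\bar x$ identifies $\mathcal H$ with the homogeneous separators whose hyperplanes miss $\{\pm1\}^{d+1}$, so our results hold for that class too.

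Let $\mathcal B(h^*,r)=\{h\in\mathcal H:\Pr[h\ne h^*]\le r\}$, and define the mass of its disagreement region,
$$\alpha(h^*,r)=\Pr_x\big[\,h(x)\ne h^*(x)\text{ for some }h\in\mathcal B(h^*,r)\,\big].$$
We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants that may change between occurrences.

**Adversary.** A clean sample $S$ has $m$ independent points labeled by $h^*\in\mathcal H$. The *nasty* adversary replaces any $\eta m$ examples with arbitrary labeled points. The *malicious* adversary may replace only those in a random subset, which contains each example independently with probability $\eta$.

**Definition 1.** A learner receives the corrupted sample. On each test point it either certifies a label at level $\eta$ or abstains.

- It is **strongly robustly-reliable** if its certified labels are correct for every target, clean sample and nasty corruption.
- It is **$(1-\gamma)$-probably robustly-reliable** against an adversary if, for every target, its certified labels are correct under all allowed corruptions with probability at least $1-\gamma$. The probability is over the clean sample and, in the malicious case, the random subset.
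- Its **robustly-reliable region** is the set of points that it certifies under every allowed corruption.

The following result reduces our questions to bounds on $\alpha$.

**Theorem 2.1** (Balcan et al., 2022, Theorems 3.3, 3.6 and 4.2). *Let $0<\eta\le1/2$ and $\delta\in(0,1)$.*

*(a) There is a strongly robustly-reliable learner with the following property. For every $h^*$, if $m\ge C\eta^{-2}(d+\ln\frac1\delta)$, then with probability at least $1-\delta$ its robustly-reliable region has mass at least $1-\alpha(h^*,3\eta)$.*

*(b) Let $m\ge C\eta^{-2}\ln\frac1\delta$. For every $h^*$, and every $(1-\gamma)$-probably robustly-reliable learner against either adversary, the expected mass of the robustly-reliable region is at most $1-\alpha(h^*,\eta/2)+2\gamma+2\delta$.*

## 3 Robustly-Reliable Regions without Dimension Dependence

Our targets depend on $L$ coordinates, which we encode by $\{0,1\}$. We first show how to account for the other $d-L$ coordinates.

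**Definition 2.** Let $g:\{0,1\}^L\to\{\pm1\}$ be a halfspace. An affine function $\ell$ is a **unit representation** of $g$ if $g(u)\ell(u)\ge1$ for all $u$. A point $u$ is **loose** if $|\ell(u)|\le2\sqrt d$ for some unit representation $\ell$.

**Lemma 3.1.** *Let $h^*$ apply $g$ to the first $L\le d$ coordinates. If $r\le2^{-L-4}$, then $\alpha(h^*,r)$ is at most $2^{-L}$ times the number of loose points.*

*Proof.* Write $h\in\mathcal B(h^*,r)$ as $\operatorname{sign}(\ell(u)+v\cdot z)$, with $z\in\{\pm1\}^{d-L}$. If $v=0$, then $h=h^*$ because $r<2^{-L}$.

Otherwise scale so that $|v|=2$. Since $\mathbb E(v\cdot z)^4\le3|v|^4$, the Paley–Zygmund inequality and symmetry give
$$\Pr[v\cdot z>1]=\Pr[v\cdot z<-1]\ge 3/32 .$$
If $g(u)\ell(u)<1$ for some $u$, then $h$ has error at least $\frac3{32}2^{-L}>r$. Hence $\ell$ is a unit representation. As $|v\cdot z|\le2\sqrt d$, we get $h(u,z)=h^*(u,z)$ whenever $u$ is not loose. ∎

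We will rule out loose points with the following **flip rule**. Suppose that flipping a coordinate of $u$ gives a point $u'$ with $g(u')=g(u)$. Suppose also that $g(u)(\ell(u)-\ell(u'))\ge2\sqrt d$ for every unit representation $\ell$. Then $|\ell(u)|\ge2\sqrt d+1$, so $u$ is not loose.

Large coefficients will come from the next theorem.

**Theorem 3.2** (Alon and Vũ, 1997). *The largest absolute value of an entry of the inverse of an invertible $n\times n$ matrix with entries in $\{0,1\}$ is $n^{(1/2+o(1))n}$.*

Take an extremal matrix of order $n-1$. Permute its columns so that the large entry is in the first row of the inverse. Append a zero row, and then a column of ones. The result is an invertible $n\times n$ matrix $A$ over $\{0,1\}$ whose inverse contains the old inverse as a block.

Let $s\in\{\pm1\}^n$ be the signs of the first row of $A^{-1}$. Let $\chi=(A^{-1}s)_1$, which is the $\ell_1$ norm of that row. Then $\chi\ge1$ and $\chi\ge n^{(1/2-o(1))n}$. For every $\xi\in\mathbb R^n$,
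$$s_i(A\xi)_i\ge T\ \text{ for all }i\quad\Longrightarrow\quad \xi_1\ge\chi T. \tag{1}$$

**Theorem 3.3.** *Fix $c>1$. For all large $d$ and all $0<r\le2^{-c\kappa}$, some $h^*\in\mathcal H$ has $\alpha(h^*,r)\le r^{1-o(1)}$. The $o(1)$ term tends to zero as $d\to\infty$, uniformly in $r$.*

The target reads its input in blocks and stops at the first block on which a fixed linear form is nonzero. The form has few zeros, but they span almost the whole block. So few inputs survive all the blocks, yet they have enough dimensions to apply (1) many times in succession.

*Proof.* If $r<2^{-d}$, the ball contains only $h^*$ and there is nothing to prove. Otherwise put
$$L_0=\lfloor\log(1/r)\rfloor-4,\qquad k=\lceil\log L_0\rceil,\qquad n=\Big\lfloor\frac{L_0-2k-2}{k+2}\Big\rfloor .$$
We use $n$ blocks of $k+2$ bits, together with $2k+2$ link bits. The total number $L$ of bits satisfies $L_0-k-2<L\le L_0$. Since $L_0\ge c\kappa-5$,
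$$\log\chi^k\ge(\tfrac12-o(1))L_0\log L_0\ge(\tfrac c2-o(1))\log d .$$
Thus $\chi^k\ge2\sqrt d$.

*One block.* Let $F_1=1$, $F_2=2$ and $F_j=F_{j-1}+F_{j-2}$. For $v\in\{0,1\}^{k+2}$ define
$$\psi(v)=\sum_{j=1}^kF_jv_j-F_{k-1}v_{k+1}-F_kv_{k+2}.$$
Call $v$ a *tie* if $\psi(v)=0$.

We have $F_1+\dots+F_{j-2}<F_j$. So a sum of distinct Fibonacci numbers that equals $F_j$ is either $F_j$ alone, or $F_{j-1}$ plus such a sum for $F_{j-2}$. There are therefore at most $\lceil j/2\rceil$ such sums. In a tie, the first $k$ bits represent $0$, $F_{k-1}$, $F_k$ or $F_{k+1}$. Hence there are at most $3k+1$ ties.

For $1\le j\le k$, let $J\in\{k-1,k\}$ have the parity of $j$. The identity
$$F_j+(F_{j+1}+F_{j+3}+\dots+F_{J-1})=F_J$$
gives a tie $u_j$ whose first nonzero coordinate is $j$. (The bracket is empty if $j=J$.) The ties $u_1,\dots,u_k$ are thus linearly independent.

*The target.* Let $u_{i,j}$ be the input with $u_j$ in block $i$ and zeros elsewhere. Let $p_0,\dots,p_k,q_0,\dots,q_k$ be the unit vectors of the link bits. All these vectors are linearly independent. So, with $\tau_j=(6\chi)^j$, there is a linear function $\varphi$ satisfying
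$$\varphi(p_j)=2\tau_j,\qquad\varphi(q_j)=-\tau_j,\qquad\varphi(u_{i,j})=3\tau_{j-1}(A^{-1}s)_i .$$

Define $g$ to be the sign of $\psi$ on the first block that is not a tie. If all blocks are ties, let $g=\operatorname{sign}(\frac12+\varphi)$. This is a halfspace. Indeed, if $v^i$ denotes block $i$, it is the sign of $\sum_iK^{n+1-i}\psi(v^i)+\frac12+\varphi$ for large $K$.

Put $U_{i,j}=\sum_{i'}A_{ii'}u_{i',j}$. This is a $0/1$ input whose blocks are all ties, and $\varphi(U_{i,j})=3\tau_{j-1}s_i$. Also $\varphi(u_{1,j})=\tau_j/2$. For $1\le j\le k$ we obtain the following labels.

| Label $+1$ | Label $-1$ |
|---|---|
| $0$ and $p_0$ | $q_0$ |
| $U_{i,j}+q_{j-1}$, if $s_i=+1$ | $U_{i,j}+p_{j-1}$, if $s_i=-1$ |
| $p_j+q_j$ | $u_{1,j}+q_j$ |

*Forced coefficients.* Let $\ell=\ell(0)+\lambda$ be any unit representation, with $\lambda$ linear. Set $T_j=\min\{\ell(p_j),-\ell(q_j)\}$. The first row of the table gives $\ell(0)\ge1$ and $T_0\ge1$.

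Fix $j\ge1$ and let $\xi_i=\lambda(u_{i,j})$. The second row gives $s_i(A\xi)_i\ge T_{j-1}$ for all $i$, so $\xi_1\ge\chi T_{j-1}$ by (1). The third row gives $-\ell(q_j)\ge\xi_1$ and
$$\ell(p_j)=\ell(p_j+q_j)-\ell(q_j)+\ell(0)\ge-\ell(q_j).$$
Hence $T_j\ge\chi T_{j-1}$, and so $T_k\ge2\sqrt d$.

Now let $e$ be the unit vector of any block coordinate. If its coefficient in $\psi$ is positive, then $g(e+q_k)=+1$, so $\lambda(e)\ge2\sqrt d$. If its coefficient is negative, then $g(e+p_k)=-1$, so $\lambda(e)\le-2\sqrt d$.

*Counting loose points.* Suppose that block $i$ is the first block of $u$ that is not a tie. Flipping a coordinate of a later block does not change $g$. For one of the two values of that coordinate, the flip rule shows that $u$ is not loose. So in a loose point, the blocks after $i$ are determined by block $i$.

Including the inputs whose blocks are all ties, the number of loose points is at most
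$$4^{k+1}\Big((3k+1)^n+\sum_{i=1}^n(3k+1)^{i-1}2^{k+2}\Big)\le 8^{k+2}(3k+1)^n=2^{o(L_0)} .$$
Lemma 3.1 now gives $\alpha(h^*,r)\le2^{-L_0+o(L_0)}=r^{1-o(1)}$. ∎

With four times as many variables, the number of loose points can be made polynomial in $L$.

**Theorem 3.4.** *Fix $c>4$. For all large $d$ and all $0<r\le2^{-c\kappa}$, some $h^*\in\mathcal H$ has $\alpha(h^*,r)\le Cr\log^4(1/r)$.*

*Proof.* Again assume $r\ge2^{-d}$, and define $L_0$ as before. Let $n=\lfloor(L_0-2)/4\rfloor$ and $L=4n+2$. Then $2^{-L}=O(r)$, and $\chi\ge\sqrt d$ because $c>4$.

*The target.* The first $2n$ bits are the binary digits of an integer $X<4^n$. Let $e_j$ be the unit vector of the digit of value $2^j$. The next $2n$ bits select *items*: for each $i\le n$ there are two items of size $N_i=\sum_{j=1}^nA_{ij}4^{j-1}$. The last column of $A$ is all ones, so $4^{n-1}\le N_i<4^n/3$. Two further bits have unit vectors $z$ and $o$.

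Let $\psi$ equal $X$ minus the total size of the selected items, minus a further $3/2$ if bit $z$ is set. Let $y_i$ and $y_i'$ be the two inputs that select one of the items numbered $i$ and have $X=N_i$. Let $y_i''$ select both and have $X=2N_i$. Their other bits are zero. The form $\psi$ vanishes on these inputs, and
$$y_i+y_i'-y_i''=\sum_jA_{ij}(2e_{2j-2}-e_{2j-1}). \tag{2}$$

The vectors in (2) are independent and supported on the digits, while each $y_i$ and $y_i'$ has its own item bit. So $o$ and all the $y_i,y_i',y_i''$ are linearly independent. Choose an affine function $\varphi$ with
$$\varphi(0)=1,\qquad\varphi(o)=-1,\qquad\varphi(y_i)=\varphi(y_i')=3s_i,\qquad\varphi(y_i'')=-3s_i .$$
Let $g=\operatorname{sign}(K\psi+\varphi)$, with $K$ so large that $\varphi$ matters only when $\psi=0$.

*Forced coefficients.* Let $\ell=\ell(0)+\lambda$ be a unit representation, and put $\xi_j=2\lambda(e_{2j-2})-\lambda(e_{2j-1})$. By (2),
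$$(A\xi)_i=\ell(y_i)+\ell(y_i')-\ell(y_i'')-\ell(0)=\ell(y_i+o)+\ell(y_i')-\ell(y_i'')-\ell(o).$$
If $s_i=-1$, the first expression is at most $-4$. If $s_i=+1$, then $\varphi(y_i+o)=1$, and the second expression is at least $4$. So $\xi_1\ge4\chi$ by (1).

We now compare positive inputs with negative ones.

- Comparing $e_1+o$ with $o$ gives $\lambda(e_1)>0$. Hence $\lambda(e_0)\ge2\chi\ge2\sqrt d$.
- Comparing $e_j+z$ with $e_0+z$ gives $\lambda(e_j)\ge2\sqrt d$ for every $j\ge1$.
- For the unit vector $t$ of an item, comparing $0$ with $e_0+t$ gives $\lambda(t)\le-2\sqrt d$.

*Counting loose points.* Fix the bits $z$ and $o$. Every input with at least four items is negative. By the flip rule, a loose point has at most four items, and if it has exactly four then all its digits are $1$. This accounts for $O(n^4)$ points.

Now fix one of the $O(n^3)$ selections of at most three items. Then $g$ is nondecreasing in $X$. Let $X_0$ be the least value labeled $+1$, if there is one, and consider a loose point with $X>X_0$. Take the most significant digit where $X$ differs from $X_0$. Clearing a lower digit keeps the label, so by the flip rule all lower digits are $0$. There are thus at most $2n+1$ positive loose points. The symmetric argument gives at most $2n+1$ negative ones.

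The total is $O(n^4)$, and Lemma 3.1 completes the proof. ∎

**Remark 1.** Apply these theorems with $r=3\eta$ and a slightly smaller $c$. Theorem 2.1(a) then gives the abstention rates stated in the introduction. The learner is not told the target or its relevant coordinates.

**Remark 2.** Linear dependence on $r$ is best possible: every target has $\alpha(h^*,r)\ge r/2$ when $2^{-d}\le r\le1/2$. To see this, perturb its weights so that all inputs get distinct values. Then move the threshold past $\lfloor r2^d\rfloor$ inputs of the more common label.

## 4 Lower Bounds for All Targets

We now show that the condition $c>1$ in Theorem 3.3 cannot be relaxed to any fixed $c<1$. We use the following lemma, proved in Appendix A.

**Lemma 4.1.** *For every $h^*\in\mathcal H$ and every large integer $b$, there is a $w\in\mathbb R^{d+1}$ with*
$$|w|\le b^{\,b/2+o(b)}\qquad\text{and}\qquad\Pr_x[h^*(x)\,w\cdot\bar x<1]\le2^{1-b}.$$
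*The $o(b)$ term and the meaning of "large" do not depend on $d$ or $h^*$.*

**Theorem 4.2.** *Fix $0<c<1$. For every $h^*\in\mathcal H$ and every $r\ge2^{-c\kappa}$,*
$$1-\alpha(h^*,r)\le\exp(-d^{\,1-c-o(1)}).$$
*Consequently, let $2^{-c\kappa}\le\eta\le1/2$ and $m\ge C\eta^{-2}\ln\frac1\delta$. For every target, any $(1-\gamma)$-probably robustly-reliable learner against either adversary has a robustly-reliable region of expected mass at most $\exp(-d^{\,1-c-o(1)})+2\gamma+2\delta$.*

*Proof.* Since $\alpha$ is nondecreasing in $r$, it suffices to treat $r=2^{-c\kappa-1}$. This value also covers the radius $\eta/2$ in Theorem 2.1(b).

Apply Lemma 4.1 with $b=\lceil c\kappa\rceil+3$. We have $b\log b=(c+o(1))\log d$. So $|w|\le d^{c/2+o(1)}$, and $h^*(z)\,w\cdot\bar z\ge1$ outside a set of mass $r/2$.

Define $M$ by
$$M+1=\sqrt{\frac{d+1}{2\ln(4/r)}},$$
so that $M=d^{1/2-o(1)}$. Take any test point $x$ with $|w\cdot\bar x|\le M$, and put
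$$w_x=w-h^*(x)\,\frac{M+1}{d+1}\,\bar x .$$
Then $h^*(x)\,w_x\cdot\bar x\le-1$, so the separator $w_x$ disagrees with $h^*$ at $x$.

For uniform $z$, the variable $|\bar x\cdot\bar z|$ is distributed as the absolute value of a sum of $d+1$ independent signs. Hoeffding's inequality gives
$$\Pr_z\big[|(w_x-w)\cdot\bar z|\ge1\big]\le2\exp\Big(-\frac{d+1}{2(M+1)^2}\Big)=\frac r2 .$$
So the separator $w_x$ lies in $\mathcal B(h^*,r)$, and $x$ is in the disagreement region. A second use of Hoeffding's inequality gives
$$1-\alpha(h^*,r)\le\Pr_x[|w\cdot\bar x|>M]\le2e^{-M^2/(2|w|^2)}\le\exp(-d^{\,1-c-o(1)}).$$
The claim about learners follows from Theorem 2.1(b). ∎

**Remark 3 (Simple targets can be much worse).** For majority with $d$ odd, the same tilt applies to $w=(0,1,\dots,1)$ for any $r\ge4e^{-(d+1)/8}$. It gives $\alpha=\Omega(1/\sqrt{\log(4/r)})$. So no bound like those of Section 3 can hold for all targets.

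## 5 Discussion

At $r=d^{-c/\log\log d}$, the minimum of $\alpha(h^*,r)$ over linear separators tends to $1$ if $c<1$, and equals $r^{1-o(1)}$ if $c>1$. The $\sqrt d$ barrier for Gaussian data therefore does not extend to uniform bits. Even so, no linear separator on the cube can be usefully certified at a constant poisoning rate as $d$ grows.

Our targets depend on $\eta$, and the error terms in the exponents decay slowly. The learner in Theorem 2.1(a) is efficient given an ERM oracle; we do not give a polynomial-time learner with the same guarantee. We also leave open the behavior at $c=1$, and whether abstention $\eta\cdot\mathrm{polylog}(1/\eta)$ is possible for $1<c\le4$.

## A Supporting results for Section 4

In this appendix $x$ is uniform on $\{\pm1\}^n$, with $n=d+1$. For a matrix $G$, let $G_i$ be its $i$th column and $G_J$ its submatrix with columns in $J$. Let $[G;G']$ denote vertical stacking. Put $\operatorname{vol}G=\sqrt{\det GG^\top}$, taken to be $1$ if $G$ has no rows. Fischer's inequality says that $\operatorname{vol}[G;G']\le\operatorname{vol}G\cdot\operatorname{vol}G'$.

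We begin with two estimates. The first combines Esseen's Fourier bound with Hölder interpolation between bases, as in the theory of Brascamp–Lieb inequalities.

**Lemma A.1.** *Let $G$ be a real $k\times n$ matrix whose square minors all have absolute value at most $\mu$, where $\mu\ge1$. Then for every $y$,*
$$\Pr\big[Gx\in y+[-1,1]^k\big]\cdot\operatorname{vol}G\le C^k\mu .$$

*Proof.* We may assume that $G$ has rank $k\ge1$ and no zero column. The function $\prod_j\big(\sin(u_j/2)/(u_j/2)\big)^2$ is nonnegative, and is at least $C^{-k}$ on $[-1,1]^k$. It is the Fourier transform of $\prod_j(1-|\xi_j|)_+$. So the probability is at most
$$C^k\int_{[-1,1]^k}\prod_i|\cos(\xi\cdot G_i)|\,d\xi .$$

Let $J$ range over the $k$-sets with $\det G_J\ne0$, and put $q_J=(\det G_J/\operatorname{vol}G)^2$. These sum to $1$ by Cauchy–Binet. Put $\tau_i=\sum_{J\ni i}q_J$, so that $\sum_i\tau_i=k$. By Hölder's inequality, the integral is at most $\prod_JI_J^{q_J}$, where
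$$I_J=\int_{[-1,1]^k}\prod_{i\in J}|\cos(\xi\cdot G_i)|^{1/\tau_i}\,d\xi .$$

Substitute $u=G_J^\top\xi$. The integrand is $\pi$-periodic in each coordinate, and its integral over one period cell is at most $\prod_{i\in J}\sqrt{2\pi\tau_i}$. Every cell that meets the domain lies in the zonotope $G_J^\top[-1,1]^k+[-\pi,\pi]^k$. The volume of this zonotope is a sum of $\binom{2k}k$ absolute determinants, each at most $C^k\mu$. So at most $C^k\mu$ cells meet the domain, and
$$I_J\le\frac{C^k\mu}{\operatorname{vol}G}\Big(\frac{\prod_{i\in J}\tau_i}{q_J}\Big)^{1/2}.$$

Finally, the weighted AM–GM inequality gives
$$\prod_J\Big(\frac{\prod_{i\in J}\tau_i}{q_J}\Big)^{q_J}\le\sum_J\prod_{i\in J}\tau_i\le\frac{k^k}{k!}\le e^k. \qquad ∎$$

For a lattice $\Gamma$, write $\rho_s(\Gamma)=\sum_{y\in\Gamma}e^{-\pi|y|^2/s^2}$. A sublattice $\Gamma_0$ is *primitive* if it equals the intersection of $\Gamma$ with its span. The quotient $\Gamma/\Gamma_0$ is then the projection of $\Gamma$ orthogonally to that span. The zero lattice has determinant $1$.

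**Theorem A.2** (Regev and Stephens-Davidowitz, 2017). *If $\Gamma$ has rank $k\ge1$ and all its sublattices have determinant at least $1$, then $\rho_{1/t}(\Gamma)\le3/2$ for every $t\ge10(\log k+2)$.*

**Lemma A.3.** *Let $t=10(\log(2b)+2)$. Let $\Gamma$ have rank at most $2b$, and let $N$ be the number of its points of norm at most $5\sqrt b$.*

*(a) If every sublattice of rank $j$ has determinant at least $t^{2j}$, for all $j$, then $N\le2^{o(b)}$.*

*(b) If every sublattice, including zero, has determinant at least $\beta$, then $N\le b^{o(b)}/\beta$.*

*Proof.* For (a), apply Theorem A.2 to $t^{-2}\Gamma$. This gives $N\le\frac32e^{25\pi b/t^2}$.

For (b), let $\Gamma_0$ minimize $\det(\Gamma_0)/t^{\operatorname{rank}\Gamma_0}$ among sublattices. It is primitive. By minimality, rank-$j$ sublattices of $\Gamma/\Gamma_0$ have determinant at least $t^j$, and rank-$j$ quotients of $\Gamma_0$ have determinant at most $t^j$. The second fact means that rank-$j$ sublattices of the dual $\Gamma_0^*$ have determinant at least $t^{-j}$.

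Theorem A.2 therefore gives $\rho_1(\Gamma/\Gamma_0)\le3/2$ and $\rho_{1/t^2}(\Gamma_0^*)\le3/2$. By Poisson summation, a translate of $\Gamma_0$ has no more Gaussian mass than $\Gamma_0$, and
$$\rho_1(\Gamma)\le\rho_1(\Gamma/\Gamma_0)\,\rho_{t^2}(\Gamma_0)\le\frac32\cdot\frac{t^{4b}}{\det\Gamma_0}\,\rho_{1/t^2}(\Gamma_0^*)\le\frac{9\,t^{4b}}{4\beta}.$$
Now use $N\le e^{25\pi b}\rho_1(\Gamma)$. ∎

*Proof of Lemma 4.1.* By homogenization, we may write the target as $\operatorname{sign}(v\cdot x)$ on $\{\pm1\}^n$, with $v\cdot x$ never zero. Scale $v$ so that
$$\Pr[|v\cdot x|<1]\le2^{-b}\le\Pr[|v\cdot x|\le1],$$
and let $E$ be the event $|v\cdot x|\le1$. We will write $v$ as a combination of about $b$ or fewer integer vectors plus a short remainder. We then shrink the coefficients of that combination.

**Step 1: a lattice.** Let $\Lambda=\{(z,v\cdot z):z\in\mathbb Z^n\}$. Call an integer $R\times n$ matrix $P$ *admissible* if $0\le R\le2b$ and $P\mathbb Z^n=\mathbb Z^R$. Let $\Lambda_P$ be the sublattice defined by $Pz=0$. Every primitive sublattice of corank at most $2b$ has this form.

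Let $v_P$ be the orthogonal projection of $v$ on $\ker P$. The lattice $\mathbb Z^n\cap\ker P$ has determinant $\operatorname{vol}P$. So the matrix determinant lemma gives
$$\det\Lambda_P=\operatorname{vol}P\cdot\sqrt{1+|v_P|^2}. \tag{3}$$

Let $\Pi$ be the orthogonal projection on the span of $v$ and the rows of $P$. Call $x$ *typical for $P$* if $|\Pi x|\le4\sqrt b$. For a standard Gaussian vector $\omega$,
$$\mathbb E\,e^{|\Pi x|^2/4}=\mathbb E\,e^{\omega\cdot\Pi x/\sqrt2}\le\mathbb E\,e^{|\Pi\omega|^2/4}\le2^{b+1/2}.$$
By Markov's inequality, $x$ is atypical with probability at most $2^{-4b}$.

The points of $\Lambda/\Lambda_P$ correspond bijectively to the values of $Pz$. The vector $(x-\Pi x,0)$ lies in the span of $\Lambda_P$. So a typical $x\in E$ maps to a point of norm at most $\sqrt{16b+1}\le5\sqrt b$.

Let $N(P)$ be the number of points of $\Lambda/\Lambda_P$ of norm at most $5\sqrt b$, and let $p(P)=\max_y\Pr[E,\ Px=y]$. Then for every admissible $P$,
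$$N(P)\,p(P)\ge2^{-b-1}. \tag{4}$$

From now on, fix an admissible $P$ minimizing $\Phi=t^{2R}\det\Lambda_P$, with $t$ as in Lemma A.3. A minimizer exists because only finitely many sublattices have determinant below any given bound. By minimality, every rank-$j$ sublattice of $\Lambda/\Lambda_P$ has determinant at least $t^{2j}$. Lemma A.3(a) and (4) give
$$p(P)\ge2^{-b-o(b)}. \tag{5}$$

**Step 2: a competing matrix.** Choose a set $B$ of $R$ columns maximizing $|\det P_B|$, and put $G=P_B^{-1}P$. Then $G_B$ is the identity. Every nonzero square minor of $G$ equals, up to sign, an $R\times R$ minor, so it is at most $1$ in absolute value. Lemma A.1 and (5) give
$$\operatorname{vol}G\le C^b. \tag{6}$$

Let $u=v-G^\top v|_B$, which vanishes on $B$. Call a set $D$ of columns outside $B$ *dissociated* if no nonzero $\zeta\in\{0,\pm1\}^D$ has both $G_D\zeta\in\mathbb Z^R$ and $|u|_D\cdot\zeta|\le1$. Take a maximal dissociated set $D$.

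Suppose that two points of $E$ have the same value of $Px$ and agree outside $B\cup D$. Half their difference, restricted to $D$, satisfies both conditions above, so it is zero. The points then agree on $B$ as well. Hence $p(P)\le2^{-R-|D|}$, and (5) gives
$$R+|D|\le b+o(b). \tag{7}$$

By maximality of $D$, each column $i$ has a vector $Q_i\in\{0,\pm1\}^D$ such that
$$Z_i:=G_i-G_DQ_i\in\mathbb Z^R,\qquad \epsilon_i:=u_i-u|_D\cdot Q_i\in[-1,1].$$
We take $Q_i=0$ for $i\in B$, and the corresponding unit vector for $i\in D$. The integer matrix $P'=[Z;Q]$ is the identity on $B\cup D$, so it is admissible by (7).

Row operations of determinant one turn $P'$ into $[G;Q]$, and $v-\epsilon$ lies in its row space. So (3) and Fischer's inequality give
$$\det\Lambda_{P'}\le\operatorname{vol}[G;Q]+\operatorname{vol}[G;Q;\epsilon^\top]\le\operatorname{vol}G\cdot\big(\operatorname{vol}Q+\operatorname{vol}[Q;\epsilon^\top]\big).$$

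On an event $\{E,\ P'x=y\}$, the value $Qx$ is fixed and $\epsilon\cdot x$ lies in a fixed interval of length $2$. By Hadamard's inequality, the minors of $[Q;\epsilon^\top]$ are at most $(|D|+1)^{(|D|+1)/2}$ in absolute value. Lemma A.1, with (6) and (7), now yields
$$p(P')\det\Lambda_{P'}\le C^b\,b^{|D|/2}\le b^{(b-R)/2+o(b)}. \tag{8}$$

By the minimality of $\Phi$, every sublattice of $\Lambda/\Lambda_{P'}$ has determinant at least $\Phi\,t^{-4b}/\det\Lambda_{P'}$. Lemma A.3(b) gives $N(P')\le b^{o(b)}\det\Lambda_{P'}/\Phi$. Combining this with (4) for $P'$ and with (8), we conclude that
$$\det\Lambda_P\le\Phi\le b^{(b-R)/2+o(b)}. \tag{9}$$

**Step 3: shrinking the coefficients.** If $R=0$, then $w=v$ works, by (3) and (9). Otherwise write $v=P^\top a+v_P$, and define
$$\Sigma=PP^\top,\qquad\Delta=4\sqrt b\,|v_P|+1,\qquad Y=\{y\in\mathbb Z^R:|\Sigma^{-1/2}y|\le4\sqrt b\}.$$
The set $Y$ is finite and symmetric. It contains the columns of $P$, so it spans $\mathbb R^R$. For typical $x$, we have $Px\in Y$ and $|v_P\cdot x|\le\Delta-1$.

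Consider the polyhedron of all $a'\in\mathbb R^R$ such that, for every $y\in Y$,
$$a'\cdot y=a\cdot y\ \text{ if }|a\cdot y|\le\Delta,\qquad a'\cdot y\ge\Delta\ \text{ if }a\cdot y>\Delta .$$
It contains $a$ and its constraint vectors span $\mathbb R^R$, so it has a vertex $a'$. Put $w=P^\top a'+v_P$.

We first check the margin. Let $x$ be typical. If $|a\cdot Px|\le\Delta$, then $w\cdot x=v\cdot x$. Otherwise $w\cdot x$ and $v\cdot x$ have the same sign, and $|w\cdot x|\ge1$. Therefore
$$\Pr[\operatorname{sign}(v\cdot x)\,w\cdot x<1]\le2^{-b}+2^{-4b}\le2^{1-b}.$$

It remains to bound $|w|$. Since $a'$ is a vertex, there are linearly independent $y_1,\dots,y_R\in Y$ with $|a'\cdot y_j|\le\Delta$. The vectors $\Sigma^{-1/2}y_j$ have length at most $4\sqrt b$. Because the $y_j$ are integral, the determinant of these vectors is at least $1/\operatorname{vol}P$ in absolute value.

By Hadamard's inequality, each vector of their dual basis has length at most $(4\sqrt b)^{R-1}\operatorname{vol}P$. The coefficients of $\Sigma^{1/2}a'$ in that dual basis are the numbers $a'\cdot y_j$, and $|\Sigma^{1/2}a'|=|P^\top a'|$. Using (3) and (9),
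$$|w|\le|v_P|+R\Delta(4\sqrt b)^{R-1}\operatorname{vol}P\le C^b\,b^{R/2}\det\Lambda_P\le b^{\,b/2+o(b)}. \qquad ∎$$
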